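\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\op}{\mathrm{op}}
\newcommand{\cE}{\mathcal E}
\newcommand{\cP}{\mathcal P}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator*{\argmin}{argmin}

\title{Undamped Quartic Mirror Descent for Low-Rank Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Gram kernel of Dragomir, d'Aspremont and Bolte adds two isotropic terms to $\|X^TX\|^2$ in order to secure relative smoothness. We ask what mirror descent does when both are deleted. It is no longer a descent method, but it satisfies an analogue of the Fej\'er inequality of convex optimization, for arbitrary gradient estimates and step sizes. Near a solution, the convex rates for smooth, sharp and stochastic problems therefore carry over to the factorized problem, with no damping parameter and no loss from ill-conditioning or overparameterization.

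For a stream of Gaussian or phaseless measurements, the minibatch iteration with unit step converges from every full-rank starting point. With search rank $r\geq\max(2r^\star,\log n)$, it recovers any $n\times n$ positive semidefinite matrix of rank $r^\star$ in one pass over $O(nr\log^2 n\,\log(1/\epsilon))$ samples, whatever its condition number.
\end{abstract}

\section{Introduction}

Many estimation tasks, such as matrix sensing and phase retrieval, ask for a positive semidefinite matrix $M\in\R^{n\times n}$ of small rank $r^\star$ that minimizes a convex loss $F$. The Burer--Monteiro approach \cite{BM} minimizes $f(X)=F(XX^T)$ over $X\in\R^{n\times r}$ and stores only $nr$ numbers. This saving has a price. Gradient descent on $f$ slows down with the ratio $\kappa$ of the extreme nonzero eigenvalues of $M$, and it becomes sublinear when $r>r^\star$.

\paragraph{Preconditioned gradient methods.}
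Multiplying the gradient by $(X^TX)^{-1}$ removes $\kappa$ from the local rate when $r=r^\star$, for full gradients \cite{TMC} and for stochastic matrix completion \cite{ZCZ}. When $r>r^\star$ this is unstable, and one uses $(X^TX+\eta I)^{-1}$ with a \emph{damping} $\eta$ proportional to the current error. For an $L$-smooth, $\mu$-strongly convex loss, Zhang, Fattahi and Zhang \cite[Th.~4]{ZFZ} report a local complexity $O((L/\mu)^4\log(1/\epsilon))$, with a constant that grows with $r-r^\star$. D\'iaz, Jiang and Labassi \cite{DJL} also cover sharp nonsmooth losses, using damping and a shortened Polyak step. Under restricted isometry assumptions, damping can be avoided by rank projections \cite{JMD,LZ} or by alternating between two factors \cite{APGD}.

Global guarantees for these gradient methods usually depend on $\kappa$ through the sample size. For Gaussian sensing, $O(nr^\star\kappa^2)$ samples suffice with the exact rank and a spectral start \cite{SZ,LH}, and $n(r^\star)^2\mathrm{poly}(\kappa)$ suffice with damping and a small random start \cite{XSCM}. For rank-one measurements, the one-pass method of \cite{LY} needs a sample size cubic in the rank, and the $\kappa$-free bounds of \cite{SH} are at least quadratic in it. Convex programming needs only $O(nr^\star)$ samples \cite{KRT}, but it stores them all.

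\paragraph{Quartic kernels.}
Dragomir, d'Aspremont and Bolte \cite{DAB} apply mirror descent, or NoLips \cite{BBT}, to $f$ with the \emph{Gram kernel}
\begin{equation}\label{eq:gram}
h_G(X)=\frac\alpha4\|X\|^4+\frac\beta4\|X^TX\|^2+\frac\sigma2\|X\|^2 .
\end{equation}
They choose the coefficients so that $f$ is smooth relative to $h_G$, deduce convergence to a critical point, and observe that the middle term improves numerical performance. The two isotropic terms act as a damping that never vanishes. We ask what the middle term does \emph{on its own}. Relative smoothness then fails, and the Hessian of the kernel is singular at every overparameterized solution, so one would expect instability. We show that the opposite happens.

\paragraph{Contributions.}
Our first result, Theorem~\ref{thm:fejer}, is a Fej\'er-type inequality for the \emph{bare Gram kernel} $\frac14\|X^TX\|^2$. It holds for every gradient estimate, and its only defect is a second-order term that is linear in this estimate. It yields the local complexities
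\[
O\Big(\frac L\mu\log\frac1\epsilon\Big),\qquad O\Big(\frac{L^2}{\mu^2}\log\frac1\epsilon\Big),\qquad O\Big(nr\log\frac1\epsilon\Big)
\]
for smooth losses, sharp losses and single-sample stochastic gradients respectively, for all $r\ge r^\star$ and all $\kappa$. Up to absolute constants, the first two are the bounds of gradient and subgradient descent on the convex problem.

Our second result, Theorem~\ref{thm:global}, is global. For isotropic measurements, including phaseless ones, the minibatch iteration with unit step converges from any full-rank point. Its sample size is linear in $nr$ up to logarithms and free of $\kappa$. To our knowledge, no one-pass gradient method on the factor was known to achieve this.

Several ideas are borrowed. The bound on the step length is a form of relative continuity \cite{Lu}. Bregman envelopes serve as Lyapunov functions in \cite{DDM}. Lemma~\ref{lem:div}(iii) is a Procrustes inequality of the kind used in \cite{GJZ}. The global proof views the column space of the iterates as a noisy power method \cite{HP}.

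\paragraph{Notations.}
We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_\op$ for the operator norm. $P_X$ is the orthogonal projector onto $\range X$, and $P^\perp=I-P$. For a symmetric matrix $G$ we set
\[
\cP_XG=G-P_X^\perp GP_X^\perp,\qquad
\|G\|_{(2r)}=\max\{\la G,H\ra:\ H=H^T,\ \operatorname{rank}H\le2r,\ \|H\|\le1\}.
\]
The map $\cP_X$ is an orthogonal projection onto a space of dimension at most $nr$, whose elements have rank at most $2r$. Hence $\|\cP_XG\|\le\|G\|_{(2r)}$.

\section{The Geometry of the Bare Gram Kernel}

\subsection{Problem Setup}

Fix $M\succeq0$ of rank $r^\star\le r$. Let $\Pi$ be the projector onto its range and $\lambda$ its smallest nonzero eigenvalue, with $\lambda=\infty$ if $M=0$. To a factor $X\in\R^{n\times r}$ we attach
\[
Y=XX^T,\qquad \Delta=Y-M,\qquad e=\|\Delta\|.
\]
We write $Y_+,e_+$ and $Y_k,\Delta_k,e_k$ for the same quantities at $X_+$ and $X^k$. The kernel, its gradient and its Bregman distance are
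\[
h(X)=\tfrac14\|X^TX\|^2,\qquad \nabla h(X)=XX^TX,\qquad D(W,X)=h(W)-h(X)-\la\nabla h(X),W-X\ra .
\]
For a symmetric matrix $G$, define the iteration map
\begin{equation}\label{eq:map}
T(X,G)=\argmin_{W\in\R^{n\times r}}\big\{\la GX,W-X\ra+D(W,X)\big\}.
\end{equation}
Losses $F$ are defined on symmetric matrices, so $\nabla f(X)=2\nabla F(Y)X$. A NoLips step of size $t$ thus corresponds to $G=2t\nabla F(Y)$. In this section $G$ is arbitrary.

\subsection{The Bregman Distance and the Iteration Map}

The first lemma shows that, up to a rotation of the factors, $D$ is equivalent to the squared distance between the matrices that they represent.

\begin{lemma}[Bregman distance]\label{lem:div}
Let $W,X$ be matrices of the same size and $R=X-W$. Then
\begin{enumerate}
\item[(i)] $D(W,X)=\frac14\|WW^T-XX^T\|^2+\frac12\|X^TR\|^2$;
\item[(ii)] $\max(\|RX^T\|^2,\|RW^T\|^2)\le6D(W,X)$ and $\|RR^T\|^2\le16D(W,X)$;
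\item[(iii)] if $X^TW$ is symmetric positive semidefinite, then $D(W,X)\le\frac34\|WW^T-XX^T\|^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $h(W)-h(X)=\frac14\|WW^T-Y\|^2+\frac12\la Y,WW^T-Y\ra$ and
\begin{equation}\label{eq:expand}
XR^T+RX^T=Y-WW^T+RR^T .
\end{equation}
Substituting \eqref{eq:expand} in the inner product gives (i).

For (ii), let $C=(X+W)/2$, so that $Y-WW^T=RC^T+CR^T$. Let $\Sigma$ and $\Omega$ be the symmetric and skew parts of $X^TR$. Since $C^TR=X^TR-\frac12R^TR$,
\[
\|Y-WW^T\|^2=2\|RC^T\|^2+2\Tr\big((C^TR)^2\big)=2\|RC^T\|^2+2\|\Sigma-\tfrac12R^TR\|^2-2\|\Omega\|^2 .
\]
The terms in $\Omega$ cancel in (i), and we obtain
\[
D(W,X)=\tfrac12\|RC^T\|^2+\tfrac12\|\Sigma-\tfrac12R^TR\|^2+\tfrac12\|\Sigma\|^2\ \ge\ \tfrac12\|RC^T\|^2+\tfrac1{16}\|RR^T\|^2 .
\]
Both $\|RX^T\|$ and $\|RW^T\|$ are at most $\|RC^T\|+\frac12\|RR^T\|$, so (ii) follows from the Cauchy--Schwarz inequality.

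For (iii), put $B=X^TW$. Expanding both sides shows that
\[
\|Y-WW^T\|^2-\|X^TR\|^2=\|W^TW-B\|^2+2\la R^TR,B\ra .
\]
The right side is nonnegative, and we conclude with (i).
\end{proof}

By (ii), $h$ is strictly convex and \eqref{eq:map} has a unique solution.

\begin{lemma}[Iteration map]\label{lem:step}
Let $X_+=T(X,G)$ and $Z=Y-G$. Then
\begin{equation}\label{eq:cube}
X_+X_+^TX_+=ZX,\qquad Y_+^3=ZYZ,
\end{equation}
and
\begin{equation}\label{eq:steplength}
D(X,X_+)=\max_U\big\{-\la GX,U\ra-D(X+U,X)\big\}\ \le\ \tfrac12\|\cP_XG\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
The optimality condition of \eqref{eq:map} is $\nabla h(X_+)=ZX$. Multiplying it by its transpose gives the second identity in \eqref{eq:cube}. The objective of \eqref{eq:map} is $h$ plus an affine function and vanishes at $W=X$. Its minimum is therefore $-D(X,X_+)$, which is the equality in \eqref{eq:steplength}.

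For the inequality we may replace $G$ by $\cP_XG$, since this leaves $GX$ unchanged. We have
\[
\la Z,X_+X^T\ra\le\tfrac12\|Z\|^2+\tfrac12\la X_+^TX_+,X^TX\ra\le\tfrac12\|Z\|^2+h(X_+)+h(X),
\]
and so
\[
D(X,X_+)=h(X)-h(X_+)-\la Z,Y\ra+\la Z,X_+X^T\ra\le\tfrac12\|Y-Z\|^2=\tfrac12\|G\|^2.\qedhere
\]
\end{proof}

\paragraph{Complexity.}
By \eqref{eq:cube}, $X_+$ is obtained from $V=X(X^TX)-GX$ by taking the cube root of each singular value. Given $GX$, this costs $O(nr^2)$ operations. The inner minimization that \cite{DAB} needs for the kernel \eqref{eq:gram} disappears.

\subsection{A Fej\'er Inequality}

The analysis of gradient methods on the convex problem rests on the identity
\begin{equation}\label{eq:euclid}
\|(Y-G)-M\|^2=\|Y-M\|^2-2\la G,Y-M\ra+\|G\|^2 .
\end{equation}
The usual substitute for $\|Y-M\|^2$ would be the Bregman distance to a factor $W$ of $M$. By \eqref{eq:expand}, it produces the direction $\Delta+RR^T$ in place of $\Delta$. When $r>r^\star$, the error $RR^T$ can be as large as $\Delta$, however close $X$ is to a solution. We cancel it by letting $W$ keep one half of the superfluous columns of $X$. This is achieved by the potential
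\begin{equation}\label{eq:Phi}
\Phi(X)=\min\big\{4D(W,X)+7\|S\|^2\ :\ W\in\R^{n\times r},\ \ WW^T=M+S,\ \ SM=0\big\}.
\end{equation}
The minimum is attained, by coercivity in $W$. To see where the weight $7$ comes from, take $n=r=1$ and $M=0$. The objective is then $8w^4-4x^3w+3x^4$, which is smallest at $w=x/2$.

\begin{theorem}[Fej\'er inequality]\label{thm:fejer}
For every $X\in\R^{n\times r}$ we have $\frac78e^2\le\Phi(X)\le3e^2$. Moreover, there is a symmetric matrix $\cE$ of rank at most $2r$, depending only on $X$ and $M$, such that
\begin{equation}\label{eq:defect}
\|\cE\|\le256\,e^2/\lambda
\end{equation}
and, for every symmetric matrix $G$,
\begin{equation}\label{eq:fejer}
\Phi\big(T(X,G)\big)\ \le\ \Phi(X)-2\la G,\ XX^T-M+\cE\ra+2\|\cP_XG\|^2 .
\end{equation}
\end{theorem}

\begin{proof}
\emph{Bounds on $\Phi$.} Lemma~\ref{lem:div}(i) bounds the objective of \eqref{eq:Phi} from below by $\|\Delta-S\|^2+7\|S\|^2\ge\frac78e^2$. For the upper bound, take $S=0$ and use a polar decomposition to choose a factor $W$ of $M$ with $X^TW\succeq0$. Then apply Lemma~\ref{lem:div}(iii).

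\emph{The inequality.} Let $(W,S)$ attain the minimum, and set $R=X-W$ and $\cE=RR^T-S$. As $S=\Pi^\perp WW^T\Pi^\perp$, the matrix $S$ is positive semidefinite and $\cE$ has rank at most $2r$. With $X_+=T(X,G)$, the three-point identity reads
\[
D(W,X_+)=D(W,X)-\la GX,R\ra+D(X,X_+).
\]
By \eqref{eq:expand}, $2\la GX,R\ra=\la G,\Delta+\cE\ra$. The pair $(W,S)$ is feasible for $\Phi(X_+)$, so \eqref{eq:fejer} follows from \eqref{eq:steplength}.

It remains to prove \eqref{eq:defect}. Write $\omega=e^2/\lambda$. From $\Phi(X)\le3e^2$ and Lemma~\ref{lem:div}(ii),
\begin{equation}\label{eq:apriori}
\|S\|\le e,\qquad\|RW^T\|^2\le5e^2,\qquad\|RR^T\|\le4e .
\end{equation}
If $e>\lambda/3$, then $\|\cE\|\le5e\le15\omega$. We may therefore assume $e\le\lambda/3$.

\emph{Splitting the columns.} Since $M$ and $S$ have orthogonal ranges, $\operatorname{rank}S\le r-r^\star$. After multiplying $X$ and $W$ on the right by the same orthogonal matrix, we have $W=[W_1,W_2]$, where $W_1$ has $r^\star$ columns, $W_1W_1^T=M$ and $W_2W_2^T=S$. Split $X$ and $R$ in the same way; empty blocks contribute zero below. Note that $R_1W_1^T=RW^T\Pi$. The matrix $B=R_1W_1^TM^\dagger$ satisfies
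\begin{equation}\label{eq:B}
R_1=BW_1,\qquad\|B\|\le\sqrt5\,e/\lambda\le1,\qquad\|R_1R_1^T\|=\|BW_1R_1^T\|\le5\omega .
\end{equation}
Put $\widetilde W=2W_2$ and $U=X_2-\widetilde W$. Then
\begin{equation}\label{eq:Esplit}
\cE=R_1R_1^T+R_2R_2^T-W_2W_2^T=R_1R_1^T+\tfrac12\big(UX_2^T+X_2U^T\big),
\end{equation}
so our task is to bound $\|UX_2^T\|$.

\emph{Optimality conditions.} Up to a constant, the objective of \eqref{eq:Phi} equals $8\|S\|^2-4\la YX,W\ra$. Replacing $W$ by $WQ$ with $Q$ orthogonal preserves feasibility, so $W^TYX$ is symmetric. Varying the columns of $W_2$ in $\ker M$ also preserves feasibility. These two variations give
\begin{equation}\label{eq:opt}
W_1^TYX_2=X_1^TYW_2,\qquad\nabla h(\widetilde W)=\Pi^\perp YX_2 .
\end{equation}
We have $X_1=(I+B)W_1$ and $YW_2=\Delta W_2$. The first condition thus says that $W_1^T$, and hence $M^\dagger$, annihilates $YX_2-(I+B^T)\Delta W_2$. Since $M^\dagger Y=\Pi+M^\dagger\Delta$,
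\begin{equation}\label{eq:PiX}
\Pi X_2=N_1\widetilde W+N_2X_2,\qquad N_1=\tfrac12M^\dagger(I+B^T)\Delta,\quad N_2=-M^\dagger\Delta,
\end{equation}
where $\|N_1\|,\|N_2\|\le e/\lambda$.

By \eqref{eq:apriori}, $\|\widetilde W\widetilde W^T\|\le4e$. Also $\|X_2X_2^T\|\le10e$, because $X_2X_2^T\preceq2RR^T+2S$. Hence $\|\widetilde WX_2^T\|\le\sqrt{40}\,e\le7e$, and \eqref{eq:PiX} gives $\|\Pi X_2X_2^T\|\le17\omega$. As $\Pi^\perp X_1=\Pi^\perp R_1$, the matrix
\[
N_0=X_2X_2^T-\Pi^\perp Y\Pi^\perp=\big(X_2X_2^T-\Pi^\perp X_2X_2^T\Pi^\perp\big)-\Pi^\perp R_1R_1^T\Pi^\perp
\]
has norm at most $34\omega+5\omega=39\omega$.

\emph{Conclusion.} Using $\Pi^\perp Y\Pi=\Pi^\perp\Delta\Pi$, the second condition in \eqref{eq:opt} and \eqref{eq:PiX} yield
\[
\nabla h(X_2)-\nabla h(\widetilde W)=N_0X_2-\Pi^\perp\Delta\Pi X_2=(N_0-\Pi^\perp\Delta N_2)X_2-\Pi^\perp\Delta N_1\widetilde W .
\]
Take the inner product with $U$ and let $d=D(\widetilde W,X_2)$. By Lemma~\ref{lem:div}(ii),
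\[
d\le\la\nabla h(X_2)-\nabla h(\widetilde W),U\ra\le40\omega\|UX_2^T\|+\omega\|U\widetilde W^T\|\le41\omega\sqrt{6d}.
\]
Therefore $\|UX_2^T\|\le\sqrt{6d}\le246\omega$. With \eqref{eq:B} and \eqref{eq:Esplit}, this gives $\|\cE\|\le251\omega$.
\end{proof}

\subsection{Comparison with Damped Geometries}

\paragraph{The full Gram kernel.}
Let $F(Y)=\frac12\|Y-M\|^2$ with $M\ne0$ and $r=r^\star+1$. The smallest coefficients allowed in \cite{DAB} are $\alpha=0$, $\beta=2$ and $\sigma=2\|M\|$. Start from $X=[W,x]$ with $WW^T=M$, $W^Tx=0$ and $x\neq0$. A unit NoLips step fixes $W$ and gives $(\|x_+\|^2+\|M\|)x_+=\|M\|x$. Hence $e_k=\|x^k\|^2\sim\|M\|/(2k)$. Setting $\sigma=0$ solves the same problem in one step.

\paragraph{Loss of relative smoothness.}
Let $u,v$ be unit vectors with $X^Tu=0$ and $Xv=0$. In the direction $uv^T$, the second derivative of $h$ is zero, while that of $f$ is $2u^T\nabla F(Y)u$. Whenever the latter is positive, $f$ is not smooth relative to any multiple of $h$.

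\paragraph{Linear preconditioners.}
Consider an update $X_+=X-\mathcal L_X(G)$ with $\mathcal L_X$ linear and nonzero. This includes every preconditioned step whose damping is fixed before $G$ is seen. Along some ray, $e_+^2$ then grows like $\|G\|^4$. No such update can satisfy \eqref{eq:fejer} with a potential comparable to $e^2$. The cube root is what tames large steps on small columns.

\section{Algorithm and Local Convergence}

Algorithm~\ref{algo} iterates the map \eqref{eq:map}. The step size is included in $G_k$.

\begin{algorithm}[H]
\caption{NoLips with the bare Gram kernel}\label{algo}
\begin{algorithmic}
\STATE Choose $X^0\in\R^{n\times r}$.
\FOR{$k=0,1,\dots$}
\STATE Obtain $G_kX^k$, where $G_k$ is a symmetric, scaled estimate of a (sub)gradient of $F$ at $Y_k$.
\STATE Compute a thin singular value decomposition $X^k(X^k)^TX^k-G_kX^k=U\Sigma Q^T$.
\STATE Set $X^{k+1}=U\Sigma^{1/3}Q^T$.
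\ENDFOR
\end{algorithmic}
\end{algorithm}

The matrices $G_k$ may be random. Let $\E_k$ denote expectation given the history up to $X^k$, and let $\bar G_k=\E_kG_k$. Since $\cE$ does not depend on $G$, only the mean $\bar G_k$ meets the defect in \eqref{eq:fejer}. As a result, the radius of convergence below does not shrink with the variance.

\begin{theorem}[Local convergence]\label{thm:local}
Let $\theta,\gamma,p\in(0,1]$. Assume that at every iteration
\begin{equation}\label{eq:aim}
\la\bar G_k,\Delta_k\ra\ \ge\ \max\Big\{2\,\E_k\|\cP_{X^k}G_k\|^2,\ \ \theta\|\bar G_k\|_{(2r)}e_k,\ \ \gamma e_k^2\Big\}.
\end{equation}
If $e_0\le2^{-11}\sqrt p\,\theta\lambda$, then with probability at least $1-p$,
\[
e_k^2\le\frac4p\Big(1-\frac\gamma6\Big)^ke_0^2\qquad\text{for all }k\ge0 .
\]
If the $G_k$ are deterministic, the conclusion holds surely with $p=1$.
\end{theorem}

\begin{proof}
Let $\pi_k=\la\bar G_k,\Delta_k\ra$ and $\Phi_k=\Phi(X^k)$. Let $N$ be the first index with $e_N>2^{-10}\theta\lambda$. For $k<N$, \eqref{eq:defect} and \eqref{eq:aim} give $|\la\bar G_k,\cE\ra|\le\frac14\theta\|\bar G_k\|_{(2r)}e_k\le\pi_k/4$. Thus, by Theorem~\ref{thm:fejer},
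\[
\E_k\Phi_{k+1}\le\Phi_k-2\pi_k+\tfrac12\pi_k+\pi_k\le\Phi_k-\tfrac\gamma2e_k^2\le(1-\gamma/6)\Phi_k .
\]
The process $(1-\gamma/6)^{-k}\Phi_k$, stopped at $N$, is a nonnegative supermartingale. By the maximal inequality, it never exceeds $\Phi_0/p$ with probability at least $1-p$. In the deterministic case it never exceeds $\Phi_0$. On this event, the bounds on $\Phi$ give the stated estimate for all $k\le N$. That estimate implies $e_k\le2^{-10}\theta\lambda$, so $N=\infty$.
\end{proof}

\section{Applications}

We first treat deterministic losses, and then a streaming problem for which convergence is global.

\subsection{Smooth and Sharp Losses}

\begin{corollary}[Smooth losses]
Let $F$ be convex and $C^2$ with $\nabla F(M)=0$. Assume that $\mu\|H\|^2\le\nabla^2F(Y)[H,H]\le L\|H\|^2$ for all symmetric $Y,H$ of rank at most $2r$. Take $G_k=\nabla F(Y_k)/(2L)$. If $e_0\le2^{-11}\lambda\sqrt{\mu/L}$, then
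\[
e_k^2\le4\Big(1-\frac\mu{12L}\Big)^ke_0^2 .
\]
\end{corollary}

\begin{proof}
The bilinear form $\mathcal H=\int_0^1\nabla^2F(M+t\Delta)\,dt$ is positive semidefinite, and $\la\nabla F(Y),H\ra=\mathcal H[\Delta,H]$. Hence $\la\nabla F(Y),\Delta\ra\ge\mu e^2$. The Cauchy--Schwarz inequality for $\mathcal H$ gives $\|\nabla F(Y)\|_{(2r)}^2\le L\la\nabla F(Y),\Delta\ra$. These two bounds and their geometric mean give \eqref{eq:aim} with $\theta=\sqrt{\mu/L}$ and $\gamma=\mu/(2L)$.
\end{proof}

\begin{corollary}[Sharp losses]
Let $F$ be convex. Assume that $F(Y)-F(M)\ge\mu\|Y-M\|$ and $\|\Xi\|_{(2r)}\le L$ for all $Y\succeq0$ of rank at most $r$ and all $\Xi\in\partial F(Y)$. Take $G_k=t_k\Xi_k$ with $\Xi_k\in\partial F(Y_k)$ and $t_k=(F(Y_k)-F(M))/(2L^2)$. If $e_0\le2^{-11}\lambda\mu/L$, then
\[
e_k^2\le4\Big(1-\frac{\mu^2}{12L^2}\Big)^ke_0^2 .
\]
\end{corollary}

\begin{proof}
By convexity, $\la G_k,\Delta_k\ra\ge t_k(F(Y_k)-F(M))=2L^2t_k^2$. Moreover $\|G_k\|_{(2r)}\le Lt_k$ and $2L^2t_k\ge\mu e_k$. So \eqref{eq:aim} holds with $\theta=\mu/L$ and $\gamma=\mu^2/(2L^2)$.
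\end{proof}

\subsection{Recovery from a Stream of Measurements}

We observe independent pairs $(A,b)$ with $b=\la A,M\ra+\xi$. Here $A$ is a random symmetric matrix, $\xi\sim\mathcal N(0,\varsigma^2)$ is independent of $A$, and $\varsigma\ge0$. Each pair is used once and then discarded.

\begin{assumption}\label{ass}
There is $K\ge1$ such that, for all symmetric $H,H'$ of unit norm and all $q\ge2$,
\[
\E\la A,H\ra^2=1,\qquad\big(\E|\la A,H\ra|^q\big)^{1/q}\le Kq,\qquad\Var\big(\la A,H\ra\la A,H'\ra\big)\ge1/K .
\]
\end{assumption}

\paragraph{Examples.}
\emph{Gaussian sensing}, where $A$ is a standard Gaussian vector in the space of symmetric matrices, satisfies the assumption with $K=1$. The variance equals $1+\la H,H'\ra^2$.

\emph{Phaseless measurements} $a^TMa$ with $a\sim\mathcal N(0,I)$ also qualify with $K=1$, once they are subtracted in pairs to form $A=\frac12(aa^T-a'a'^T)$. Indeed, $\la A,H\ra=g^THg'$, where $g,g'=(a\pm a')/\sqrt2$ are independent standard Gaussian vectors. This gives isotropy. The moment bound holds because a Gaussian chaos of order two satisfies $\|\cdot\|_{L^q}\le(q-1)\|\cdot\|_{L^2}$ \cite[Th.~5.10]{Janson}. Conditioning on $g'$ shows that the variance is at least
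\[
\E\|Hg'\|^2\|H'g'\|^2=1+2\Tr(H^2H'^2)\ge1 .
\]
In this example the algorithm needs $O(nr)$ memory, and each sample adds $O(nr)$ operations to the computation of $G_kX^k$.

\begin{corollary}[One sample per step]
Suppose that Assumption~\ref{ass} holds and $\varsigma=0$. Take $G_k=t(\la A,Y_k\ra-b)A$ with a fresh pair $(A,b)$ and $t=(512K^4nr)^{-1}$. Then Theorem~\ref{thm:local} applies with $\theta=1$ and $\gamma=t$.
\end{corollary}

\begin{proof}
By isotropy, $\bar G_k=t\Delta_k$. Expand $\cP_{X^k}A$ in an orthonormal basis of at most $nr$ elements and use the fourth moments. This gives $\E_k\|\cP_{X^k}G_k\|^2\le t^2nr(4K)^4e_k^2=te_k^2/2$.
\end{proof}

\subsubsection{Global convergence}

We now draw $m$ fresh samples at each iteration and take a unit step:
\begin{equation}\label{eq:batch}
G_k=\frac1m\sum_{i=1}^m\big(\la A_i,Y_k\ra-b_i\big)A_i .
\end{equation}
The only parameters of the method are $r$ and $m$. Let $y_k$ be the $r$-th largest eigenvalue of $Y_k$, and let $v_k=(e_k^2+\varsigma^2)^{1/2}$.

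\begin{theorem}[Global convergence]\label{thm:global}
Under Assumption~\ref{ass}, there are constants $C_\star,C,c>0$, depending only on $K$, with the following property. Let
\[
\max(2r^\star,\log n)\le r\le n/2,\qquad m\ge C_\star nr\log n .
\]
Run Algorithm~\ref{algo} with \eqref{eq:batch} from any $X^0$ of rank $r$, and let $k_0=\lceil\log\log(3+v_0/y_0)\rceil$. Then for each $k\ge2k_0$, with probability at least $1-kn^{-10}$,
\[
\|X^k(X^k)^T-M\|^2\ \le\ C\exp\Big(-\frac{ck}{\log m}\Big)e_0^2+C\varsigma^2\,\frac{nr\log m}{m}.
\]
\end{theorem}

Take $m$ of order $nr\log n$ and $\varsigma=0$. Reducing the error by a factor $\epsilon$ then takes $O(nr\log^2n\,\log(1/\epsilon))$ samples, plus $2k_0$ batches. The eigenvalues of $M$ enter only through $e_0$. With noise, the second term is within a factor $\log m$ of $\varsigma^2nr/m$, which is the minimax order for rank $r$ and $m$ Gaussian measurements \cite{CP}.

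Write $E_k=\Delta_k-G_k$ and $Z_k=M+E_k$, so that $Y_{k+1}^3=Z_kY_kZ_k$ by \eqref{eq:cube}. The proof has three parts. The column space of $X^k$ follows a power method, which the sampling noise keeps from missing an eigenvector of $M$. The cube root then restores the size of each direction doubly exponentially fast. Once no direction is missing, a single step removes a constant fraction of the error.

All the randomness is contained in the next lemma, which is proved in the appendix.

\begin{lemma}[Sampling noise]\label{lem:noise}
There is $\Gamma\ge1$, depending only on $K$, such that the following holds when $C_\star$ is large enough. Suppose that $X^k$ has rank $r$ and $v_k>0$, and put $s_k=\Gamma v_k\sqrt{n/m}$. With conditional probability at least $1-n^{-10}$,
\begin{align}
\|E_k\|_\op&\le s_k,\label{eq:E1}\\
s_k\|w\|&\le\Gamma^2\|Z_kw\|&&\forall w\in\range X^k,\label{eq:E2}\\
\|P_{X^k}E_kw\|\le s_k\sqrt{r/n}\,\|w\|&\le\Gamma^2\|P_{X^k}Z_kw\|&&\forall w\in\range M.\label{eq:E3}
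\end{align}
\end{lemma}

The progress made by one step is measured by the following deterministic lemma.

\begin{lemma}[Approximate descent]\label{lem:descent}
Let $X_+=T(X,\Delta-E)$, where $E$ is symmetric and $\|E\|_\op\le s$. Then
\begin{equation}\label{eq:descent}
e_+^2\le e^2+12rs^2-2D(X,X_+).
\end{equation}
If moreover $M\preceq\Lambda(Y+\tau I)$ with $\Lambda\ge1$ and $\tau\ge s>0$, then
\begin{equation}\label{eq:PL}
D(X,X_+)\ge\frac{e^2}{64\Lambda}-\Lambda r\tau^2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $U=X_+-X$. By \eqref{eq:cube}, $h(X_+)-h(X)=\la(M+E)X,U\ra-D(X,X_+)$. Since $e^2=4h(X)-2\la M,XX^T\ra+\|M\|^2$, we get
\[
e_+^2-e^2=-4D(X,X_+)+4\la E,UX^T\ra-2\la M,UU^T\ra .
\]
The last term is nonpositive. As $UX^T$ has rank at most $r$, Lemma~\ref{lem:div}(ii) bounds the middle term by $4s\sqrt{6rD(X,X_+)}\le2D(X,X_+)+12rs^2$. This proves \eqref{eq:descent}.

For \eqref{eq:PL} we may assume $e\ge8\Lambda\tau\sqrt r$, since otherwise its right side is negative. Let $H$ be the symmetric solution of
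\[
H(Y+\tau I)+(Y+\tau I)H=\Delta .
\]
Comparing entries in an eigenbasis of $Y$ shows that $\|HY\|\le e$ and $\|HY+YH\|\le e$. Hence $\|X^THX\|^2=\Tr(HYHY)\le e^2$. We also have $-\Lambda(Y+\tau I)\preceq\Delta\preceq Y+\tau I$. Testing the equation on the eigenvectors of $H$ therefore gives $\|H\|_\op\le\Lambda/2$. Since $\Delta$ and $HY$ have ranks at most $2r$ and $r$,
\[
\la\Delta-E,HY\ra=\tfrac12e^2-\tau\la\Delta,H\ra-\la E,HY\ra\ge\tfrac12e^2-2\Lambda\tau\sqrt r\,e\ge\tfrac14e^2 .
\]
With $t=1/(8\Lambda)$, Lemma~\ref{lem:div}(i) gives
\[
D(X-tHX,X)\le\tfrac14\big(te+\tfrac12t^2\Lambda e\big)^2+\tfrac12t^2e^2\le t^2e^2 .
\]
Testing the maximum in \eqref{eq:steplength} with $-tHX$ yields $D(X,X_+)\ge te^2/4-t^2e^2\ge e^2/(64\Lambda)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:global}]
If some $v_j$ vanishes, the iterates stay at a solution from then on. We therefore assume $v_j>0$. By \eqref{eq:cube} and \eqref{eq:E2}, a step that satisfies Lemma~\ref{lem:noise} preserves the rank $r$. So the conclusions of that lemma hold at the first $k$ steps with probability at least $1-kn^{-10}$. We work on this event.

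Let $\ell$ be the least integer with $2^{\ell-1}>1+\Gamma^2\sqrt m$, and set
\[
J=2\ell+1,\qquad\delta=12\Gamma^2J\,nr/m .
\]
Then $J$ is of order $\log m$, and $\delta$ is as small as we wish when $C_\star$ is large. All other constants below are independent of $C_\star$. By \eqref{eq:descent},
\begin{equation}\label{eq:drift}
e_{j+1}^2\le e_j^2+\frac\delta Jv_j^2-2D(X^j,X^{j+1}),\qquad v_{j+1}^2\le\Big(1+\frac\delta J\Big)v_j^2 .
\end{equation}

\emph{Step 1: no eigenvalue stays far below the noise.} By \eqref{eq:cube} and \eqref{eq:E2}, $y_{j+1}^3\ge\Gamma^{-4}s_j^2y_j$. Since $s_{j+1}\le2s_j$, the ratio $z_j=y_j/s_j$ satisfies $z_{j+1}\ge\frac12\Gamma^{-4/3}z_j^{1/3}$. Also $z_0\ge y_0/v_0$. Iterating, we find a constant $c_0>0$ such that
\begin{equation}\label{eq:floor}
y_j\ge c_0s_j\qquad\text{for }j\ge k_0 .
\end{equation}

Now consider a block of $J$ consecutive steps that starts at or after $k_0$. In Steps 2--4 we number its iterates $0,\dots,J$. Our goal is
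\begin{equation}\label{eq:block}
e_J^2\le(1-2c_1)e_0^2+C_1\delta v_0^2
\end{equation}
for some constants $C_1\ge2$ and $0<c_1\le1/4$. By \eqref{eq:drift}, $v_j^2\le2v_0^2$ in the block, and the increases of $e_j^2$ add up to at most $2\delta v_0^2$. So \eqref{eq:block} holds if $e_j<e_0/2$ for some $j\le2\ell$. We may thus assume $e_j\ge e_0/2$, and hence $s_0/2\le s_j\le2s_0$, for all $j\le2\ell$. Put $\tau=6(1+\Gamma^2)s_0$ and $P_j=P_{X^j}$.

\emph{Step 2: the column space captures $M$.} We claim that
\begin{equation}\label{eq:span}
\|MP_i^\perp\|_\op\le\tau\qquad\text{for }\ell\le i\le2\ell .
\end{equation}
Let $j<2\ell$ and suppose that $P_{j+1}w=0$. Since $\range X^{j+1}=Z_j\range X^j$, we have $P_jZ_jw=0$. Therefore $\|P_jZ_j\Pi w\|=\|P_jE_j\Pi^\perp w\|\le s_j\|\Pi^\perp w\|$. Applying \eqref{eq:E3} to $\Pi w$ gives
\begin{equation}\label{eq:dual}
\|\Pi w\|\le\Gamma^2\sqrt n\,\|\Pi^\perp w\|,\qquad
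\|P_jMw\|\le(1+\Gamma^2)s_j\|\Pi^\perp w\|\le\frac\tau3\|\Pi^\perp w\| .
\end{equation}
If \eqref{eq:span} fails, choose $w_i\in\ker P_i$ with $\|Mw_i\|>\tau\|w_i\|$. Run the power method backwards in time, by setting $w_j=P_j^\perp Mw_{j+1}$ for $j=i-1,\dots,1$. Define
\[
\rho_j=\frac{\|Mw_j\|}{\|w_j\|},\qquad\phi_j=\frac{\|\Pi^\perp w_j\|}{\|w_j\|},\qquad g_j=\frac{\|w_j\|}{\|w_{j+1}\|}.
\]
We have the identities
\[
\|w_j\|^2=\|Mw_{j+1}\|^2-\|P_jMw_{j+1}\|^2=\la Mw_j,w_{j+1}\ra,\qquad
\Pi^\perp w_j=-\Pi^\perp P_jMw_{j+1}.
\]
Together with \eqref{eq:dual}, they imply
\[
g_j^2\ge\rho_{j+1}^2-\frac{\tau^2}9\phi_{j+1}^2,\qquad\rho_j\ge g_j,\qquad\phi_j\le\frac{\tau}{3g_j}\phi_{j+1}.
\]
Starting from $\rho_i>\tau$ and $\phi_i\le1$, a backward induction gives $g_j^2\ge\tau^2\big(1-\frac19\sum_{q=0}^{i-j-1}4^{-q}\big)\ge\frac49\tau^2$ and $\phi_j\le2^{j-i}$. In particular no $w_j$ vanishes, and $\phi_1\le2^{1-\ell}$. But $P_1w_1=0$, so the first bound in \eqref{eq:dual} gives $1\le(1+\Gamma^2\sqrt n)\phi_1$. This contradicts the choice of $\ell$ and proves \eqref{eq:span}.

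\emph{Step 3: the cube root restores the magnitudes.} Let $\Lambda_j$ be the least number $\Lambda\ge1$ such that $M+\tau I\preceq\Lambda(Y_j+\tau I)$. Since $M\preceq Y_\ell+e_\ell I$, we have $\Lambda_\ell\le1+e_\ell/\tau\le1+\sqrt m$.

Fix $j$ with $\ell\le j<2\ell$. By \eqref{eq:floor} and $s_j\ge s_0/2$, we have $Y_j+\tau I\preceq C_2Y_j+\tau P_j^\perp$ for a constant $C_2\ge4$. By \eqref{eq:span}, $\|Z_jP_j^\perp\|_\op\le2\tau$. Hence
\[
Z_j(Y_j+\tau I)Z_j\preceq C_2Y_{j+1}^3+4\tau^3I\preceq C_2(Y_{j+1}+\tau I)^3 .
\]
Let $|Z_j|=(Z_j^2)^{1/2}$. Since $Z_j\succeq-s_jI$, we have $|Z_j|\preceq Z_j+2s_jI\preceq M+\tau I\preceq\Lambda_j(Y_j+\tau I)$. Multiplying by $Z_j$ on both sides gives
\[
|Z_j|^3\preceq C_2\Lambda_j(Y_{j+1}+\tau I)^3 .
\]
By the L\"owner--Heinz theorem, $0\preceq B\preceq B'$ implies $B^{1/3}\preceq B'^{1/3}$ \cite[Th.~V.1.9]{Bhatia}. As $M+\tau I\preceq|Z_j|+2\tau I$, it follows that
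\[
\Lambda_{j+1}\le(C_2\Lambda_j)^{1/3}+2\le C_3\Lambda_j^{1/3}.
\]
Since $\Lambda_\ell\le3^\ell$, we conclude that $\Lambda_{2\ell}\le\Lambda:=2C_3^{3/2}$, which is a constant.

\emph{Step 4: progress in one block.} At step $2\ell$, \eqref{eq:PL} gives $D(X^{2\ell},X^J)\ge e_0^2/(256\Lambda)-\Lambda r\tau^2$. Moreover, $r\tau^2$ is at most a constant times $\delta v_0^2$. Summing \eqref{eq:drift} over the block proves \eqref{eq:block} with $c_1=1/(256\Lambda)$. Take $C_\star$ so large that $\max(C_1,4)\,\delta\le c_1$. Then
\begin{equation}\label{eq:contract}
e_J^2\le(1-c_1)e_0^2+C_1\delta\varsigma^2 .
\end{equation}

\emph{Step 5: conclusion.} Return to the original numbering, and let $u_j=e_j^2+(4\delta/c_1)\varsigma^2$. By \eqref{eq:drift}, $u_{j+1}\le(1+\frac{c_1}{4J})u_j$. Use this bound for the first $k_0$ steps and for the last incomplete block. Use \eqref{eq:contract} for the $\lfloor(k-k_0)/J\rfloor$ complete blocks in between. For $k\ge2k_0$ we obtain
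\[
e_k^2\le C\exp\Big(-\frac{3c_1k}{8J}\Big)u_0+C\delta\varsigma^2 ,
\]
which is the stated bound.
\end{proof}

\section{Conclusion}

The isotropic terms of the Gram kernel provide a descent guarantee, but they can destroy linear convergence. Without them, mirror descent inherits the convex rates near a solution, and it solves streaming recovery problems from any full-rank starting point.

The results have limits. We treat no penalty on the factor, and the smooth rate assumes $\nabla F(M)=0$. The global theorem uses fresh isotropic samples and $r\ge\max(2r^\star,\log n)$; we do not know whether it holds with reused data or at $r=r^\star$. The constants were not optimized, and no numerical experiments were run.

\appendix
\section{Proof of Lemma~\ref{lem:noise}}

We drop the index $k$ and rescale so that $v=1$. Let $\cU,\cV$ be fixed subspaces with $\dim\cV\le d=\dim\cU$ and $\log n\le d\le n$. We show that, for constants $\Gamma_0\ge1$ and $\rho\in(0,1)$,
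\begin{align}
\|P_\cU Ew\|&\le\Gamma_0\sqrt{d/m}\,\|w\|&&\forall w\in\cV,\label{eq:up}\\
\|P_\cU Zw\|&\ge\tfrac\rho2\sqrt{d/m}\,\|w\|&&\forall w\in\cV,\quad\text{provided }\dim\cV\le d/2.\label{eq:low}
\end{align}
These bounds will fail with probability at most $3n^{-15}$, outside one event of probability at most $n^{-12}$ that does not depend on $\cU,\cV$. The lemma follows with $\Gamma=\max(\Gamma_0,2/\rho)$, by applying them to the three pairs
\[
(\cU,\cV)=(\R^n,\R^n),\qquad(\R^n,\range X),\qquad(\range X,\range M).
\]

Let $\omega=\la A,\Delta\ra-\xi$ be the residual. For a symmetric $H$ of unit norm, let $\zeta=\omega\la A,H\ra$. Assumption~\ref{ass} gives
\[
\|\omega\|_{L^q}\le2Kq,\qquad\E\zeta=\la\Delta,H\ra,\qquad\Var\zeta\ge1/K,\qquad\E\zeta^4\le C .
\]

\paragraph{Upper bound.}
Choose $B=C\log m$ so that $\mathbb P(|\omega|>B)\le m^{-13}$. Outside an event of probability $m^{-12}\le n^{-12}$, all $m$ residuals are at most $B$ in absolute value. The truncated variable $\zeta'=\zeta\mathbf 1_{|\omega|\le B}$ satisfies $|\E\zeta'-\E\zeta|\le Cm^{-6}$. For integers $q\ge2$,
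\[
\E|\zeta'|^q\le B^{q-2}\|\omega\|_{L^4}^2\,(2Kq)^q\le\tfrac12\,q!\,C^2(CB)^{q-2}.
\]
Under this moment condition, Bernstein's inequality \cite[Th.~2.10]{BLM} states that the average of $m$ independent copies of $\zeta'$ is within $C\sqrt{2t/m}+CBt/m$ of its mean, with probability at least $1-2\exp(-t)$. Take $t=20d$. For large $C_\star$ we have $m\ge n\log^2m$, so this deviation is $O(\sqrt{d/m})$.

Apply this to the symmetric parts of $uw^T$, where $u$ and $w$ run over $1/4$-nets of the unit spheres of $\cU$ and $\cV$. There are at most $81^d$ pairs, and the operator norm is at most twice the maximum over the nets. This proves \eqref{eq:up}, with failure probability at most $2\exp(-15d)\le2n^{-15}$.

\paragraph{Lower bound.}
We combine a Fourier bound on small-ball probabilities with a net, as is customary for smallest singular values \cite{RV}. If $\tilde\zeta$ is an independent copy of $\zeta$, then
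\[
|\E\exp(it\zeta)|^2=\E\cos\big(t(\zeta-\tilde\zeta)\big)\le1-t^2/K+Ct^4 .
\]
So there is $c_2\in(0,1)$ such that $|\E\exp(it\zeta)|\le\exp(-c_2t^2)$ for $|t|\le c_2$.

Fix a unit vector $w$, and let $g$ be a standard Gaussian vector in $\cU$. The symmetric part of $gw^T$ has norm between $\|g\|/\sqrt2$ and $\|g\|$. Since $Z=Y-\frac1m\sum_j\omega_jA_j$,
\begin{align*}
\E\exp\Big(-\frac{m\|P_\cU Zw\|^2}{2\rho^2}\Big)
&=\E\exp\Big(i\frac{\sqrt m}\rho g^TZw\Big)
\le\E_g\Big|\E\exp\Big(-\frac{i\,\omega\,g^TAw}{\rho\sqrt m}\Big)\Big|^m\\
&\le\E\exp\Big(-\frac{c_2\|g\|^2}{2\rho^2}\Big)+\mathbb P\big(\|g\|>c_2\rho\sqrt m\big)\\
&\le(\rho/\sqrt{c_2})^d+2^{d/2}\exp(-c_2^2\rho^2m/4).
\end{align*}
For a given $\rho$, the last term is at most $\rho^d$ when $C_\star$ is large. Markov's inequality then gives
\begin{equation}\label{eq:smallball}
\mathbb P\big(\|P_\cU Zw\|\le\rho\sqrt{d/m}\big)\le(C\rho)^d ,
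\end{equation}
with $C$ independent of $\rho$.

The net must be chosen so that the size of $M$ plays no role. Given \eqref{eq:up}, the bound \eqref{eq:low} is automatic for unit vectors outside the deterministic set
\[
\mathcal W=\big\{w\in\cV:\ \|w\|=1,\ \ \|P_\cU Mw\|\le(\Gamma_0+1)\sqrt{d/m}\big\}.
\]
Equip $\cV$ with the norm $N(w)=\|w\|+\sqrt{m/d}\,\|P_\cU Mw\|$. The set $\mathcal W$ lies in the $N$-ball of radius $\Gamma_0+2$. By a volume argument, it contains a $\rho/(2\Gamma_0)$-net for $N$ with at most $(C/\rho)^{d/2}$ points. On the event \eqref{eq:up},
\[
\|P_\cU Z(w-w')\|\le\Gamma_0\sqrt{d/m}\;N(w-w')\qquad\forall w,w'\in\cV .
\]
So \eqref{eq:low} holds unless the event in \eqref{eq:smallball} occurs at a point of the net. This has probability at most $(C/\rho)^{d/2}(C\rho)^d$, which is below $\exp(-15d)\le n^{-15}$ for a small enough constant $\rho$. \qed

\end{document}
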